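# The Number of Travel Time Evaluations Needed for the $k$th Fastest Path in FIFO Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by routing procedures which call for the $k$th fastest path, we ask how many arc travel times must be evaluated to find it in a dynamic network with $n$ nodes and $m$ arcs. Travel times are positive integers, satisfy the first-in-first-out (FIFO) condition, and are available only by evaluation at chosen departure times. When routes may revisit nodes, we give a deterministic algorithm taking $\tilde O(m+\sqrt{mk}+\sqrt{nL})$ steps, where $L$ is the total number of node visits on the $k$ fastest routes. We show that each of the three terms is needed. In acyclic networks the worst-case cost is $\tilde\Theta(m+n\sqrt k)$, against $\Theta(m+nk)$ for ranking the first $k$ routes. For loopless paths in cyclic networks it is $\Theta(kmn)$, so that Yen's algorithm makes an optimal number of evaluations. This holds even if every road has the same travel time in both directions, a case in which the static problem takes only $O(k(m+n\log n))$ time. The lower bounds apply to randomized algorithms and to values of $k$ up to exponential in $n$.

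## 1 Introduction

A route guidance system often needs more than the fastest path. It may offer alternatives to a driver, or pass a series of candidates to a more detailed model. When link travel times change over the day, each travel time must be read from a forecast for the moment at which the link is entered. For the fastest path this causes no difficulty. If entering a link later never means leaving it earlier, Dijkstra's method consults the forecast once per link.

The $k$th fastest path is a different matter. Fast static methods depend on the fact that a detour has the same cost whenever it is taken. In a dynamic network, competing paths reach the same link at many different times, and it is not clear how many of these times must be examined. We will determine this number in the worst case, for integer travel times available by evaluation, both for loopless paths and (up to logarithmic factors) for routes which may revisit nodes. For loopless paths the classical method cannot be improved. For the other routes, most of the evaluations made by classical methods can be avoided, although the static bounds cannot in general be attained.

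## 2 Literature Review and Synopsis

Cooke and Halsey [2] introduced the fastest path problem with tabulated time-dependent travel times, and Dreyfus [4] proposed solving it by Dijkstra's method. Kaufman and Smith [12] justified this under the FIFO condition. In proposing an improvement to Hall's algorithm [7] for stochastic networks, they went on to assert that standard $k$th shortest path methods carry over to FIFO networks at no extra cost. This is so for methods built from label extensions and repeated fastest path searches. We ask whether it is so for the problem itself.

For static routes which may revisit nodes, Eppstein [5] finds the $k$ shortest in $O(m+n\log n+k)$ time, using additive detour costs. The recursive enumeration of Jiménez and Marzal [10] needs only monotonicity, and in a FIFO network it makes $O(m+nk)$ evaluations. Tziavelis, Gatterbauer and Riedewald [15] study which enumeration methods extend to monotone ranking functions. All of these methods produce the first $k-1$ routes on the way to the $k$th. In static acyclic networks, Kocan [13] avoids enumeration by means of decision diagrams, while Mihalák, Šrámek and Widmayer [14] approximately count the paths within a length bound and note that exact counting is #P-complete.

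We will give an exact dynamic algorithm which avoids enumeration. It draws on the meet-in-the-middle method of Horowitz and Sahni [9], on selection in sorted matrices (Frederickson and Johnson [6]), and on the reversibility of FIFO networks (Daganzo [3]). Its balancing of forward and backward labels is similar in spirit to the bidirectional search of Chen et al. [1].

For static loopless paths, Yen's algorithm [17] makes $O(kn)$ shortest path searches. Katoh, Ibaraki and Mine [11] reduce this to $O(k)$ in undirected networks. For directed networks, Hershberger, Suri and Bhosle [8] give lower bounds against restricted path-comparison algorithms, and Vassilevska Williams and Williams [16] relate the case $k=2$ to all-pairs shortest paths. We will borrow their device of a main path with graded exits and entrances. By adding a structure which multiplies its difficulty by $k$, and using traffic jams to enforce direction, we obtain a tight bound in two-way dynamic networks.

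| Problem | Static running time [5, 11] | Dynamic evaluations, worst case |
|---|---|---|
| $k$th route, $m=O(n)$ | $O(n\log n+k)$ | $\tilde\Theta(n+\sqrt{nL})$ |
| $k$th route, acyclic network | $O(m+k)$ | $\tilde\Theta(m+n\sqrt k)$ |
| First $k$ arrival times, in order | $O(m+n\log n+k\log k)$ | $\Theta(m+nk)$ |
| $k$th loopless path, two-way network | $O(k(m+n\log n))$ | $\Theta(kmn)$ |

Table 1: Summary of results. Theorems 7–9 give the parameter ranges of the lower bounds. The upper bounds in the last two rows are classical.

## 3 Modelling and Solution When Nodes May Be Revisited

Consider a network with nodes $\mathcal N=\{1,\dots,n\}$ and arcs $\mathcal A\subseteq\mathcal N\times\mathcal N$, where $m=|\mathcal A|\ge n-1\ge1$. Time takes the values $0,1,2,\dots$. The travel time $c_e(t)$ on arc $e$ entered at time $t$ is a positive integer, and we write $A_e(t)=t+c_e(t)$. The following condition is in force throughout.

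**Assumption 1** (FIFO) *Each function $A_e$ is nondecreasing.*

An algorithm knows the graph, and learns one value $c_e(t)$ by making an *evaluation*. Evaluations and arithmetic operations take one step each.

A *route* is a walk from node 1 to node $n$ which departs at time 0 and does not wait. It may revisit any node. Let $\theta_1\le\theta_2\le\cdots$ be the arrival times of the routes, listed with multiplicity, and suppose that there are at least $k$ routes. *Selection* is the task of finding $\theta_k$ and a route arriving at that time. *Ranking* is the task of finding $\theta_1,\dots,\theta_k$.

A route with $\ell$ arcs makes $\ell+1$ *visits*. Let $L$ be the largest total number of visits made by $k$ distinct routes arriving by time $\theta_k$. In the absence of ties, these are simply the $k$ fastest routes. We always have $L\le k(\theta_k+1)$, and $L\le nk$ in an acyclic network. The symbols $\tilde O$ and $\tilde\Theta$ suppress a fixed power of $\log(2mk\theta_k)$.

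Fix a target time $\tau$, and call a route *on time* if it arrives by $\tau$. A *prefix* at $v$ is a walk $\pi$ from node 1 to $v$ whose arrival time $a(\pi)$, for departure at time 0, is at most $\tau$. A *suffix* at $v$ is a walk $\sigma$ from $v$ to $n$ which arrives by $\tau$ for some departure time. The latest such departure time is its *deadline* $b(\sigma)$. Empty walks are allowed. By Assumption 1, the route $\pi\sigma$ is on time exactly when $a(\pi)\le b(\sigma)$. Moreover,

$$a(\pi e)=A_e(a(\pi)),\qquad b(e\sigma)=B_e(b(\sigma)),\qquad\text{where } B_e(y)=\max\{t:A_e(t)\le y\}.$$

Where defined, $B_e$ is nondecreasing and $B_e(y)<y$. Bisection computes it with $O(\log(\tau+2))$ evaluations.

Order the prefixes at each node by increasing arrival time. Break ties by a fixed numbering of their last arcs, and then recursively by the order of the prefixes which remain when the last arc is deleted. Order the suffixes symmetrically, by decreasing deadline and using first arcs. Appending an arc preserves the order of prefixes, and prepending one preserves the order of suffixes. Hence

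$$\operatorname{rank}(\pi e)\ge\operatorname{rank}(\pi),\qquad \operatorname{rank}(e\sigma)\ge\operatorname{rank}(\sigma).\tag{1}$$

Let $a_v(i)$ be the arrival time of the $i$th prefix at $v$, and let $b_v(i)$ be the deadline of the $i$th suffix. Define $r_v$ to be the largest $i$ for which both exist and $a_v(i)\le b_v(i)$, with $r_v=0$ if there is none. The on-time pairs at $v$ form a staircase, and $r_v$ is the side of the largest square inside it.

For an integer $R\ge1$, put $\rho_v=\min(r_v,R)$ and call the first $\rho_v$ prefixes and the first $\rho_v$ suffixes at $v$ *stored*. The numbers $\rho_v$ may vary widely between adjacent nodes. Nevertheless, the stored walks obey a principle of optimality.

**Lemma 1** *Every initial segment of a stored prefix is stored. Every final segment of a stored suffix is stored.*

**Proof:** Let $e=(u,v)$, and let $\pi e$ have rank $i\le\rho_v$. By (1), $\pi$ has rank $i'\le i\le R$ at $u$. Each of the first $i$ suffixes $\sigma$ at $v$ completes $\pi e$ on time, since $a_v(i)\le a_v(r_v)\le b_v(r_v)\le b(\sigma)$. The walks $e\sigma$ are therefore $i$ distinct suffixes at $u$ with deadlines at least $a(\pi)$. Thus
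$$a_u(i')\le b_u(i)\le b_u(i'),$$
so $i'\le r_u$ and $\pi$ is stored. Repeating this proves the first statement. The second is symmetric. ■

Call an on-time route *covered* if it is itself a stored prefix, or if it has the form

$$\pi e\sigma,\quad\text{with $\pi$ stored, $\pi e$ not stored, and $\sigma$ stored.}\tag{2}$$

By Lemma 1, the prefix $\pi$ in (2) is the longest stored initial segment of the route. Hence the two cases are exclusive and the representation (2) is unique.

**Lemma 2** *(a) If $\rho_v=r_v$ for all $v$, then every on-time route is covered. (b) For any $R$, the covered routes make at least $\sum_v\rho_v^2$ visits in total.*

**Proof:** (a) If an on-time route exists, then $r_1\ge1$ and the empty prefix is stored. An on-time route which is not a stored prefix can therefore be written as $\pi e\sigma$, with $e=(u,v)$, $\pi$ stored and $\pi e$ not stored. If $\sigma$ were not stored either, we would have
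$$a_v(r_v+1)\le a(\pi e)\le b(\sigma)\le b_v(r_v+1),$$
contrary to the definition of $r_v$.

(b) Let $\pi$ and $\sigma$ be a stored prefix and a stored suffix at $v$. The route $\pi\sigma$ is on time, and its longest stored initial segment contains $\pi$. If that segment is not the whole route, the part following the next arc is a final segment of $\sigma$, which is stored by Lemma 1. So $\pi\sigma$ is covered. Finally, distinct triples $(v,\pi,\sigma)$ specify distinct pairs consisting of a route and one of its visits. ■

Part (b) is the source of the saving, since storing $\rho_v$ labels accounts for $\rho_v^2$ visits. We compute the labels with a multiple-label form of Dijkstra's method.

**Lemma 3** *Suppose that capacities $\kappa_v\ge\max(1,\rho_v)$ are given. With $O(m+\sum_v\kappa_v)$ evaluations and priority queue operations, we can build at each node $v$ an ordered list of at most $\kappa_v$ distinct prefixes which begins with the stored prefixes. The same holds for suffixes, with computations of $B_e$ in place of evaluations.*

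**Proof:** Begin with the empty prefix in the list at node 1. Each arc $e=(u,v)$ offers as its *candidate* the extension by $e$ of the first entry at $u$ which it has not yet used. If there is no such entry, the arc waits in a set kept at $u$ until one appears. If the extension arrives after $\tau$, the arc is retired.

Repeatedly remove the least candidate, comparing first by arrival time and then by arc number. If the list at its head $v$ has fewer than $\kappa_v$ entries, append the candidate, with a pointer to the entry it extends. Then obtain new candidates from its arc and from the arcs waiting at $v$. If the list is full, retire the arc. Stop when no candidate remains. Each evaluation leads to an appended entry or to a retirement, which gives the bound on the work.

A new candidate either follows the removed one on the same arc, or extends the removed one and so arrives strictly later. Hence the candidates at each node are removed in prefix order.

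We show by induction on the number of arcs that every stored prefix $\pi e$ is listed. By Lemma 1 and induction, $\pi$ is listed. Every candidate of $e$ up to and including $\pi e$ arrives by $\tau$. When it is removed, the list at $v$ contains only prefixes preceding it, so the list has fewer than $\operatorname{rank}(\pi e)\le\kappa_v$ entries. Thus $e$ is not retired before $\pi e$ is appended. The proof for suffixes is symmetric. ■

The proof uses only the fact that the wanted prefixes come first at each node and are closed under taking initial segments. By (1), the first $k$ prefixes at each node have this property. Taking $\kappa_v=k$ and $\tau=\infty$ therefore recovers the classical bound of $O(m+nk)$ evaluations for ranking.

**Lemma 4** *Given $\tau$ and a budget $Z\ge1$, there is a test which returns "few", "enough" or "undecided" in $O(m+\sqrt{mk}+Z)$ steps, up to a fixed power of $\log(2mkZ(\tau+1))$, with the following properties.*

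1. *"Few" implies $\tau<\theta_k$, and "enough" implies $\tau\ge\theta_k$.*
2. *If $\tau\le\theta_k$ and $Z\ge\sqrt{nL}$, the result is not "undecided".*
3. *If $\tau=\theta_k$ and the result is "enough", a route arriving at $\theta_k$ can be found within the same bound.*

**Proof:** We proceed in phases $R=1,2,4,\dots$. In each phase we apply Lemma 3 in both directions with $\kappa_v=\max(1,2\rho'_v)$, where $\rho'_v$ is the value from the preceding phase, or zero in the first phase. Then $\rho_v\le\kappa_v\le R$. The $i$th entry of a list has rank at least $i$, with equality for $i\le\rho_v$. Hence we can read off $\rho_v$ as the largest $i$ for which the $i$th entries of the two lists at $v$ form an on-time route, or as zero if there is none.

We stop when $\rho_v<R$ for all $v$, in which case $\rho_v=r_v$ and we call the search *complete*, or when $\sum_v\rho_v>Z$. A phase is followed by another only if $R\le Z$, and every phase has $\sum_v\kappa_v\le n+2Z$. So the phases meet the stated bound.

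Next we count covered routes, stopping if the count reaches $k$. There are $\rho_n$ stored prefixes at node $n$. The remaining routes are counted according to the arc $e=(u,v)$ in (2). The stored prefixes at $u$ whose extensions by $e$ are not stored form a final portion $\pi_1,\pi_2,\dots$ of the stored list. Let $\sigma_1,\sigma_2,\dots$ be the stored suffixes at $v$, and put
$$Y_e=\{(i,j):A_e(a(\pi_i))\le b(\sigma_j)\}.$$
Decreasing either coordinate of a member of $Y_e$ gives another member. The $d$th *hook* of $Y_e$ consists of its members with $\min(i,j)=d$, and it is nonempty exactly when $(d,d)\in Y_e$. We find its size by computing $A_e(a(\pi_d))$ and $B_e(b(\sigma_d))$ and locating these values in the sorted lists.

For each arc, count hooks in order until one is empty. The first $d$ nonempty hooks contain at least $d^2$ members. So if $d_e$ hooks have been counted on arc $e$ and the count is still below $k$, then $\sum_e d_e^2<k$ and hence $\sum_e d_e\le\sqrt{mk}$. At most $m+\sqrt{mk}+1$ hooks are therefore examined.

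Return "enough" if the count reaches $k$. Otherwise return "few" if the search was complete, and "undecided" if it was not. Property 1 follows from Lemma 2(a).

For property 2, suppose that $\tau\le\theta_k$ and that fewer than $k$ routes are covered. They belong to some set of $k$ routes arriving by $\theta_k$. Lemma 2(b) gives $\sum_v\rho_v^2\le L$, so
$$\sum_v\rho_v\le\sqrt{nL}\le Z.$$
The search must therefore have stopped because it was complete.

For property 3, fewer than $k$ routes arrive by $\tau-1$, so some counted route arrives exactly at $\tau$. The stored prefixes at node $n$ can be checked directly. For each stored suffix $\sigma$, compute its deadline $b'(\sigma)$ for the target $\tau-1$, with $b'(\sigma)=-1$ if it has none. By Lemma 1 this takes at most one computation of $B_e$ per suffix. Record the running minima of $b'$ along each list.

A column of $Y_e$ contains a route arriving at $\tau$ exactly when its last member is one. A row $d$ with $\ell$ members contains one exactly when
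$$A_e(a(\pi_d))>\min_{j\le\ell}b'(\sigma_j).$$
Thus each counted hook is checked in a constant number of steps. By Lemma 1 the route found has at most $2\sum_v\rho_v$ arcs, and it can be written out by following pointers. ■

**Theorem 5** *Under Assumption 1, with positive integer travel times, selection can be performed deterministically in*
$$\tilde O\big(m+\sqrt{mk}+\sqrt{nL}\big)$$
*steps, without prior knowledge of $L$ or $\theta_k$. In an acyclic network this is $\tilde O(m+n\sqrt k)$.*

**Proof:** Start with $Z=1$. The target $\tau=0$ yields "few". Test $\tau=1,2,4,\dots$ until the result is not "few", which happens at some $\tau<2\theta_k$. By bisection, find consecutive targets $\tau-1$ and $\tau$ such that the first yields "few" and the second does not.

If the second yields "enough", then $\tau=\theta_k$, and property 3 supplies a route. Otherwise double $Z$ and repeat. Since "few" at $\tau-1$ implies $\tau\le\theta_k$, property 2 ensures success once $Z\ge\sqrt{nL}$. In all we make $O(\log(2nL)\log(2\theta_k))$ tests, each with $Z\le2\sqrt{nL}$. The last statement follows from $L\le nk$ and $m\le n^2$. ■

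Since $\sqrt{mk}+\sqrt{nL}=O(m+L)$, this bound never exceeds $\tilde O(m+L)$, the cost of reading the graph and writing out the $k$ routes.

## 4 Lower Bounds for Selection and Ranking

We now allow randomized algorithms, requiring a correct answer with probability at least $2/3$ on every admissible network. In a given network, call a pair $(e,t)$ *sensitive* if reducing the single value $c_e(t)$ by one leaves the network admissible and changes the arrival time or times to be reported.

**Lemma 6** *On a network with $P$ sensitive pairs, every algorithm makes at least $P/3$ evaluations in expectation.*

**Proof:** Fix a sensitive pair, and run the algorithm on the original and the modified network with the same random choices. The runs agree unless the pair is evaluated. The original answer is reported with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence the first run evaluates the pair with probability at least $1/3$. Now sum over the pairs. ■

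We will recognize sensitive pairs by the following criterion. Suppose that exactly $k-1$ routes arrive before $\theta_k$, and that $c_e$ is constant and at least 2. Suppose also that some route arriving at $\theta_k$ enters $e$ at time $t$, and would arrive sooner if it left $e$ one unit earlier. Reducing $c_e(t)$ by one then preserves Assumption 1, delays no route, and brings a $k$th route in before $\theta_k$. So $(e,t)$ is sensitive.

**Theorem 7** *Let $q=2^b$ with $b\ge1$, let $h\ge b+1$, and let $w$ and $\mu$ be positive integers, at least one of which equals 1. There is a network, acyclic if $\mu=1$, and a value of $k$ with*
$$n=\Theta(wh),\qquad m=\Theta(wh),\qquad k=\Theta(w\mu q^2),\qquad L=\Theta(k\mu h),$$
*for which selection requires $\Omega(\sqrt{nL})$ evaluations in expectation.*

**Proof:** All travel times will be constant. A *selector* is a series of $b$ diamonds, the $\beta$th of which has two branches of two arcs each, with durations $4$ and $4+2^{\beta-1}$. It has exactly one path of each duration $4b+i$, for $0\le i<q$.

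Join the origin to a node $x$ by one selector, and a node $y$ to the destination by another. Join $x$ to $y$ by $w$ internally disjoint *lanes*, each consisting of $h$ arcs of travel time $2q$. If $\mu>1$, add a return arc from $y$ to $x$, also of travel time $2q$.

A route which makes the choices $i$ and $j$ in the selectors and passes from $x$ to $y$ exactly $\lambda$ times has duration
$$8b+i+j+2q\big(\lambda(h+1)-1\big).$$
Let $\theta$ be this value for $\lambda=\mu$ and $i+j=q-1$. The faster routes are those with $\lambda<\mu$ and those with $\lambda=\mu$ and $i+j<q-1$. Set
$$k=(\mu-1)q^2+wq(q-1)/2+1.$$
Then $\theta_k=\theta$, and exactly $k-1$ routes are faster. Every route arriving by $\theta$ makes $O(\mu h)$ visits, and a constant fraction of the $k$ fastest have $\lambda\ge\mu/2$. This gives the stated value of $L$.

Choose a lane arc $e$, a passage $\lambda\le\mu$, and a value of $i$. Consider the route with choices $i$ and $q-1-i$ which makes $\mu$ passages through that lane. It arrives at $\theta$, and the time at which it enters $e$ on passage $\lambda$ is different for different pairs $(\lambda,i)$. Hence there are at least $wh\mu q$ sensitive pairs. Since $nL=\Theta(w^2h^2\mu^2q^2)$, Lemma 6 completes the proof. ■

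The lanes allow routes much shorter than $n$, and the return arc allows routes much longer. In all of these networks $\theta_k$ is polynomial in $n$ and $k$, so the gap to Theorem 5 is a power of $\log(nk)$.

The term $\sqrt{mk}$ is also needed. Take $\mu=1$, and replace the lanes by arcs from $x$ to a set $U$ of $h$ nodes, $w$ arcs from $U$ to a second set $U'$ of $h$ nodes, and arcs from $U'$ to $y$. Give each of these arcs travel time $2q$, and let $h\le w\le h^2$. The same argument gives $wq=\Theta(\sqrt{mk})$ sensitive pairs. Here $L=O(kb)$, so this term dominates the other two when $w=h^2$ and $q$ is about $h$.

**Theorem 8** *Let $b\ge1$, $h\ge b+1$ and $h\le m_0\le h^2$. There are acyclic networks with $n=\Theta(h)$ and $m=\Theta(m_0)$ on which, in expectation,*

*(a) selection for some $k=\Theta(4^b)$ requires $\Omega(m+n\sqrt k)$ evaluations;*

*(b) ranking for $k=2^b$ requires $\Omega(m+nk)$ evaluations.*

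**Proof:** For (a), take $w=\mu=1$ in Theorem 7. This gives $hq=\Theta(n\sqrt k)$ sensitive pairs.

For (b), also delete the second selector and make $y$ the destination. There are then $k=q$ routes, with distinct arrival times. Each enters each lane arc at its own time, and speeding up any one of them changes the ranking. This gives $hk$ sensitive pairs.

In either case, add two new layers of $h$ nodes joined by $m_0$ arcs. Connect them to the origin and the destination so as to create $m_0$ routes of three arcs, with travel times $2$, $2$ and $\theta_k-4$. This leaves $\theta_1,\dots,\theta_k$ unchanged and adds $m_0$ sensitive pairs. ■

For example, with $m$ and $k$ proportional to $n$, selection in an acyclic network takes $O(n)$ time in the static case. In the dynamic case it requires about $n^{3/2}$ evaluations, and ranking requires about $n^2$.

## 5 Loopless Paths in Two-Way Networks

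In this section only loopless paths count as routes, and $\theta_k$ refers to these. A network is *two-way* if its arcs come in opposite pairs, called *roads*, with $c_{uv}(t)=c_{vu}(t)$ for all $t$. Lemma 6 and the criterion following it apply to this class, with a road modified in both directions at once.

Yen's algorithm solves at most $kn$ subproblems. Each asks for the fastest continuation of a fixed initial path after certain nodes and arcs have been deleted. Under Assumption 1, Dijkstra's method solves such a subproblem with at most one evaluation per arc [12, Theorem 4]. Thus $O(kmn)$ evaluations suffice to list the $k$ fastest loopless paths. We will show that this many are needed to find $\theta_k$ alone.

**Theorem 9** *Let $b\ge0$, $h\ge\max(2,b)$, $h\le m_0\le h^2$ and $k=3\cdot2^b-1$. There is a two-way network satisfying Assumption 1, with $n=\Theta(h)$ and $m=\Theta(m_0)$, on which finding the arrival time of the $k$th fastest loopless path requires $\Omega(kmn)$ evaluations in expectation. This holds even for algorithms which need only be correct on two-way networks.*

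**Proof:** Put $K=2^b$ and $Q=K+2$. We first build a network with constant travel times which contains both roads and one-way arcs. We then remove the one-way arcs.

*The ladder.* Take nodes $s_0,\dots,s_b$ and $t_0,\dots,t_b$, with origin $s_0$ and destination $t_0$. For $1\le\beta\le b$ and $\epsilon\in\{0,1\}$, add a node $g_\beta^\epsilon$. It has arcs from $s_{\beta-1}$ and from $t_\beta$, each of travel time $2+\epsilon2^{\beta-1}$. It has arcs to $s_\beta$ and to $t_{\beta-1}$, each of travel time 2.

*The main road and the bypass.* Join $s_b$ to $t_b$ by a chain of roads $s_b=p_0,p_1,\dots,p_h=t_b$, each of travel time 2. Add nodes $\alpha$ and $\omega$, and sets $U$ and $U'$ of $h$ nodes each, with the following connections:

- arcs $(p_i,\alpha)$ of travel time $(h-i)Q$, for $0\le i<h$;
- arcs from $\alpha$ to each node of $U$ and from each node of $U'$ to $\omega$, of travel time 2;
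- $m_0$ *middle roads* between $U$ and $U'$, of travel time 2;
- arcs $(\omega,p_j)$ of travel time $jQ$, for $1\le j\le h$.

*The loopless paths.* A path climbs the ladder through $s_0,s_1,\dots$, choosing one node $g_\beta^\epsilon$ at each level. When it reaches a node $t_\gamma$, it has already visited $s_0,\dots,s_\gamma$. It must then descend to $t_0$ through the unused node at each level. The paths are therefore of three kinds.

1. The path turns back at a level $\beta$, going from $g_\beta^\epsilon$ to $t_{\beta-1}$ without visiting $s_\beta$. There are $\sum_{\beta=1}^b2^\beta=2K-2$ such paths.
2. The path climbs to $s_b$ and follows the main road to $t_b$. There are $K$ such paths.
3. The path climbs to $s_b$, leaves the main road at $p_i$, takes the bypass, and rejoins at $p_j$. Looplessness forces $j>i$. The path must then continue toward $p_h$, since in the other direction it would be trapped by the visited nodes $p_i$, $p_j$ and $\alpha$.

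A full climb takes time $4b+x$, and each $x\in\{0,\dots,K-1\}$ occurs once. The forced descent then takes $4b+K-1-x$. Thus the choice of $x$ changes the time at which the bypass is used, but not the duration of the trip.

The $3K-2=k-1$ paths of the first two kinds take at most $D=8b+K-1+2h$. A path of the third kind takes at least
$$D+hQ+6+(j-i)K,$$
with equality when it uses just one middle road. So the paths arriving at $\theta_k$ are exactly those of the third kind with $j=i+1$ and one middle road. Call them *critical*. A critical path enters its middle road at time
$$4b+2+hQ+x-iK.\tag{3}$$
As $x$ and $i$ vary, (3) takes $Kh$ distinct values on every middle road.

*Removing the one-way arcs.* Divide these arcs into $S=4b+4$ *stages*, numbered by their position along a path of the third kind. There are $2b$ stages for the climb, four for the bypass, and $2b$ for the descent. Every loopless path uses stages in strictly increasing order, and every path of the third kind uses all of them. Let $M$ be the sum of all the travel times defined so far, and put $J=2^{S+1}M$.

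Replace each one-way arc $(u,v)$, of stage $\nu$ and travel time $c$, by a new node $z$ and two roads. The road $\{u,z\}$ has travel time $c$ if entered before time $2^\nu M$. From that time on it is *jammed*, with travel time $J$. The road $\{z,v\}$ has constant travel time $2^\nu M$. No travel time decreases with $t$, so Assumption 1 holds. Only $8b+4h$ arcs are replaced, so $n=\Theta(h)$ and $m=\Theta(m_0)$.

A path which crosses a replaced arc backward reaches $z$ no earlier than $2^\nu M$. It meets the jam and takes at least $J$. Every other loopless path corresponds to one of the paths listed above. Such a path reaches an arc of stage $\nu$ by time
$$M+\sum_{\nu'=1}^{\nu-1}2^{\nu'}M<2^\nu M,$$
so it meets no jam, and it reaches the destination before time $J$.

All paths of the third kind are delayed by the same amount, and the other listed paths by no more. Hence the critical paths still arrive at $\theta_k$, with exactly $k-1$ paths ahead of them. The times (3) are all shifted by a common constant. A critical path which gains one unit on its middle road still meets no jam, and arrives one unit earlier. There are therefore at least $Khm_0=\Theta(kmn)$ sensitive pairs, and Lemma 6 applies. ■

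### The scope of the bounds

Up to a logarithmic factor, the $k$th fastest loopless path in a two-way network can thus be $n$ times as costly to find in the dynamic case as in the static case, already for $k=2$. The square-root dependence on $k$ in Theorem 5 also cannot be extended to loopless paths in cyclic networks.

Our lower bounds concern travel times read from tables or obtained from a forecasting routine. They do not apply when the functions have been preprocessed or are supplied as short lists of breakpoints, since a single altered value would then be visible. Theorem 5 uses integer time in its bisections. We have not determined whether its bound can be attained for real-valued times using evaluations alone.
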